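\documentclass[pre,onecolumn,showkeys,a4paper]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\In}{\operatorname{In}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ed}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Response of sparse networks of spiking neurons: rigorous results
for the excitable cellular automaton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean field calculations predict that a network of excitable neurons obeys a
Stevens law with exponent $1/2$, and has its largest dynamic range, at the
onset of self-sustained activity. We examine these predictions without any
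closure approximation, for Greenberg-Hastings automata with $n\geq3$ states
that are stimulated with probability $\lambda$ per step. Suppose that the
network converges locally to a Galton-Watson tree whose degrees have all
moments, with independent symmetric transmission probabilities bounded away
from one and branching ratio $\sigma$. We prove that the firing rate is
within constant factors of the positive root of $F^2=(\sigma-1)F+\lambda$.
This establishes the critical point and the response exponents of the
Kinouchi-Copelli model. For locally tree-like expanders with bounded degrees
(at least three) and non-backtracking Perron vectors bounded above and
below, we obtain the asymptotically exact equation of state near the
critical point. For $z$-regular expanders with uniform coupling it agrees
with the pair approximation and implies that, in the limit of a small
detection threshold, the dynamic range has a cusp-shaped peak at
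criticality. The peak is only local. With deterministic transmission, the
same regular networks started at rest respond as
$\ln(z-1)/\ln(1/\lambda)$ for $\lambda\to0$, which gives a far larger
dynamic range in that limit.
\end{abstract}

\keywords{Excitable media, Dynamic range, Stevens law, Criticality,
Non-backtracking matrix, Cellular automata}

\maketitle

\section{Introduction}

Sensory systems report intensities over many decades, although each of their
neurons saturates within one or two. Psychophysics describes this
compression by a power law with exponent smaller than one~\cite{Stevens}.
Experiments on the retina indicate that it is partly collective, since the
dynamic range shrinks when gap junctions are removed~\cite{Deans}.

Furtado and Copelli~\cite{FC} studied the mechanism in a chain of
Greenberg-Hastings automata~\cite{GH}, each stimulated with probability
$\lambda$ per step. They found that the single-site approximation fails,
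whereas the pair approximation gives a firing rate $F\simeq\sqrt{2\lambda}$
for reliable transmission and a linear response otherwise. Kinouchi and
Copelli~\cite{KC} placed the same automata on an Erd\H{o}s-R\'enyi network
with random couplings. From simulations and a single-site calculation they
concluded that activity becomes self-sustained at branching ratio
$\sigma=1$, that $F\sim\lambda^{1/2}$ at that point, and that the dynamic
range is largest there. The last prediction has since found support in
cortical cultures~\cite{Shew}. For general networks, Larremore et
al.~\cite{LSR,LSOR} expressed the response through the leading eigenvalue
and eigenvectors of the adjacency matrix. Zhang and Pei~\cite{ZP} argued by
message passing that the non-backtracking matrix should be used instead.

Each of these calculations discards some correlations. On a sparse network
the discarded terms are not evidently small, and different closures disagree
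even on the critical point: with $z$ neighbors per neuron they place it at
transmission probability $1/z$ or $1/(z-1)$. The usual tools for the contact
process do not settle the matter, because refractoriness destroys
monotonicity. An additional spike can suppress later ones. Rigorous work on
the related SIRS epidemic has mostly concerned survival without a stimulus,
for instance in the plane~\cite{DN}, on expanders of growing
degree~\cite{FGKKP}, and on sparse random graphs at sufficiently large
rates~\cite{LN}. We know of no earlier proof of the critical point or of the
critical response exponent for the driven automaton on sparse random
networks.

In this paper we prove three results. Theorem~\ref{th:gw} determines the
response up to constant factors on sparse random networks with quenched
disorder, including those of Ref.~\cite{KC}. Theorem~\ref{th:eos} gives the
exact equation of state near criticality on a class of weighted expanders.
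For regular expanders it yields the shape of the peak in the dynamic range
when the detection threshold is small. Theorem~\ref{th:det} shows that, on
these regular networks, deterministic transmission outperforms the critical
point.

Several ingredients are borrowed. Variables on directed edges are those of
message passing~\cite{SSM,ZP}, and the projection on Perron vectors follows
Ref.~\cite{LSR}. The conditional independence of branches is the basis of
the dynamic cavity method~\cite{NB}, and the weighting of edges by
martingale limits is a form of size-biasing~\cite{LPP}. Spike counts are
treated as a growing height, in the spirit of Refs.~\cite{PS,GLS}. Two
arguments take the place of a closure. One is an inequality for the
logarithm of a conditional firing probability, which needs no monotonicity.
The other evaluates the collisions between waves by restarting the process a
logarithmic time earlier.

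Section~\ref{model} defines the model. Random networks are treated in
section~\ref{random}, expanders in section~\ref{expanders} and deterministic
transmission in section~\ref{deterministic}. Section~\ref{conclusion}
discusses what remains open, and the Appendix contains the proof of the
equation of state.

\section{\label{model}The model}

A network $G$ is a finite simple graph with $N$ vertices, together with a
transmission probability $p_e$ for each directed edge $e$. For $e=(u\to v)$
we write $\bar e=(v\to u)$, and $\In(e)$ is the set of edges $(w\to u)$ with
$w\neq v$. The graph distance is $d$.

Neuron $u$ has a state $X_t(u)\in\{0,\ldots,n-1\}$, where $n\geq3$. State
$0$ is rest, state $1$ is a spike, and the others are refractory. Let
$S_t(u)$ and $\xi_t(e)$ be independent Bernoulli variables with means
$\lambda\in(0,1]$ and $p_e$. A nonzero state advances by one, modulo $n$, at
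each step. A neuron $u$ at rest at time $t$ spikes at time $t+1$ if
$S_t(u)=1$, or if some neighbor $w$ has $X_t(w)=1$ and $\xi_t(w\to u)=1$.
Otherwise it stays at rest. This is the model of Refs.~\cite{FC,KC}, with
independent contributions from different neighbors.

The response $F_G(\lambda)$ is the long-time average of the expected density
of spikes, starting with all neurons at rest. It is the mean density of
spikes under a stationary law, namely the Ces\`aro limit of the laws of
$X_t$. Under that law the density of resting neurons is $P(0)=1-(n-1)F_G$,
and $\lambda P(0)\leq F_G\leq P(0)$. Hence
\begin{equation}
\label{trivial}
\lambda/n\leq F_G(\lambda)\leq 1/n .
\end{equation}
We consider sequences of networks with $N\to\infty$, and $F(\lambda)$ stands
for either the lower or the upper limit of $F_G(\lambda)$. Every statement
holds for both choices. For random networks the hypotheses below hold in
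probability, and then so do the conclusions.

Let $F_0=\liminf_{\lambda\to0}F(\lambda)$ be the spontaneous activity. The
dynamic range at detection threshold $x$ is
\begin{equation}
\label{range}
\delta_x=10\log_{10}\frac{\lambda_{1-x}}{\lambda_x},\qquad
\lambda_x=\inf\{\lambda>0:\ F(\lambda)\geq F_0+x(1/n-F_0)\}.
\end{equation}
The conventional choice is $x=0.1$. Our results on $\delta_x$ concern
$x\to0$.

It is convenient to follow the activity along edges. For $e=(u\to v)$,
define the \emph{pulses} by $a_0(e)=\xi_0(e)\one\{X_0(u)=1\}$ and
\begin{equation}
\label{pulse}
a_{t+1}(e)=\xi_{t+1}(e)\,\one\{X_t(u)=0\}\,
\max\{S_t(u),\ a_t(f): f\in\In(e)\}.
\end{equation}
A resting neuron spikes at time $t+1$ exactly when it receives a stimulus or
a pulse at time $t$. To see this by induction, note that a pulse on $e$
implies a spike of $u$ with $\xi(e)=1$. Conversely, if such a spike carries
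no pulse on $e$, then it was triggered by $v$ alone. In that case $v$ is in
state $2$ and cannot respond.

\emph{Free pulses} $\Psi_t(e)$ obey Eq.~(\ref{pulse}) with $\Psi$ in place
of $a$ and without the factor $\one\{X_t(u)=0\}$. If $a_s\leq\Psi_s$, then
$a_t\leq\Psi_t$ for all $t\geq s$. The linear part of both recursions is the
weighted non-backtracking matrix,
\begin{equation}
(Ba)(e)=p_e\sum_{f\in\In(e)}a(f).
\end{equation}

On a tree, the \emph{branch} of $f=(w\to u)$ is the component of $w$ after
the edge is removed. Its variables are the stimuli at its vertices and the
$\xi$'s of the edges leaving its vertices, $f$ included. Throughout, $c$ and
$C$ are positive constants that may change from line to line, and $\asymp$
means equality up to such constants.

\section{\label{random}Random networks: critical point and exponents}

Let $D$ be a random degree with positive mean and all moments finite, and
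let $\Prob(\hat D=k)=(k+1)\Prob(D=k+1)/\E D$. Consider the Galton-Watson
tree whose root $o$ has $D$ children and whose other vertices have $\hat D$
children. Its edges carry independent, identically distributed weights
$p_e=p_{\bar e}$. The branching ratio is $\sigma=\E\hat D\,\E p$. A sequence
of networks \emph{converges locally} to this tree if the weighted ball of
each fixed radius about a uniform vertex converges in law to the ball about
$o$. The Erd\H{o}s-R\'enyi networks of Ref.~\cite{KC} correspond to Poisson
$D$, and random regular graphs to constant $D$.

\begin{theorem}
\label{th:gw}
Suppose that the networks converge locally to this tree, whose weights
satisfy $p_e\leq p_{\max}<1$. Let $F_\sigma(\lambda)$ be the positive root
of
\begin{equation}
F^2=(\sigma-1)F+\lambda .
\end{equation}
There are $c,C>0$, depending only on $n$, $p_{\max}$ and the law of $D$,
such that $cF_\sigma(\lambda)\leq F(\lambda)\leq CF_\sigma(\lambda)$ for all
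$0<\lambda\leq1$.
\end{theorem}

The critical point is therefore exactly $\sigma=1$, whatever the refractory
period and the disorder. Below it, $F\asymp\lambda/(1-\sigma)$ for
$\lambda\leq(1-\sigma)^2$. At it, $F\asymp\sqrt\lambda$. Above it,
$F_0\asymp\sigma-1$.

For the proof, fix $\lambda$ and mark each network with a configuration
$X_0$ drawn from its stationary law. Pass to a subsequence along which
$F_G\to F$ and the marked networks converge locally. We run the automaton on
the limiting marked tree. The state $X_t(o)$ depends only on a finite ball,
and its law is continuous in the weights. Thus the conditional probability
of $X_t(o)=1$, given the weighted tree, does not depend on $t$ and has mean
$F$. Like every local limit of finite networks, the marked tree satisfies
the mass transport principle~\cite{AL}: for any isomorphism-invariant rule
that sends mass between vertices, the root sends and receives the same
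expected mass.

We shall use $\lambda/2\leq F_\sigma\leq C$, and we put
$\sigma_0=(1+p_{\max})/2$.

\subsection{Upper bound}

Start the free pulses from $\Psi_0=\xi_0$. Given the weighted tree,
$\Psi_t(e)$ has mean $p_e\psi_t(e)$, where $\psi_0=1$ and
\begin{equation}
\label{psi}
\psi_{t+1}(e)=1-(1-\lambda)\prod_{f\in\In(e)}[1-p_f\psi_t(f)].
\end{equation}
This sequence decreases to a limit $\psi(e)$. By stationarity,
\begin{equation}
\label{quenched}
\Prob(X_0(o)=1\mid\text{weighted tree})\leq
\lambda+\sum_{f\text{ entering }o}\psi(f).
\end{equation}
Let $\bar\psi$ be the mean of $\psi$ for a Galton-Watson branch. For two or
more numbers $q_i\in[0,1]$ one has
\begin{equation}
\label{bonf}
1-\prod_i(1-q_i)\leq\sum_iq_i-q_1q_2 .
\end{equation}
Eq.~(\ref{psi}) thus gives
$\bar\psi\leq\lambda+\sigma\bar\psi-\Prob(\hat D\geq2)(\E p)^2\bar\psi^2$.

If $\sigma\leq\sigma_0$, then $\bar\psi\leq C\lambda$. With
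Eq.~(\ref{trivial}) this gives $F\asymp\lambda\asymp F_\sigma$, which proves
the theorem in that case. From now on $\sigma>\sigma_0$. Then $\E\hat D>1$
and $\E p\geq c$, so $c\bar\psi^2\leq(\sigma-1)\bar\psi+\lambda$. Hence
$\bar\psi\leq CF_\sigma$ and $F\leq CF_\sigma$.

We also need a second moment. Squaring
$\psi(e)\leq\lambda+\sum_fp_f\psi(f)$ gives
$\E\psi^2\leq\sigma p_{\max}\E\psi^2+CF_\sigma^2$. If $\sigma\leq1/\sigma_0$,
it follows that $\E\psi^2\leq CF_\sigma^2$. If $\sigma>1/\sigma_0$, the same
bound holds because $F_\sigma\geq\sigma-1\geq c$. So the left side of
Eq.~(\ref{quenched}) has $L^2$ norm at most $CF_\sigma$.

\subsection{Lower bound}

By Eq.~(\ref{trivial}) we may assume $\lambda\leq1/2$. Fix the weighted tree
and $X_0$, and let $\Ed$ denote expectation over the dynamics. Let $H_t(e)$
be the history of the pulses on $e$ and $\bar e$ before time $t$.

The pulses on an edge $f$ entering $u$ are determined by the variables of
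its branch and the earlier pulses on $\bar f$. Prescribing $H_t(f)$ for all
such $f$ therefore imposes a separate condition on each branch: fed with the
prescribed pulses on $\bar f$, it must return the prescribed pulses on $f$.
The remaining condition involves only the stimuli at $u$ and the $\xi$'s of
edges leaving $u$, before time $t$. Consequently the branches are
conditionally independent, and the conditional law of each depends only on
its own $H_t(f)$.

To \emph{cut $e$ at time $t$} means to set $\xi_{t'}(\bar e)=0$ for all
$t'\geq t$. Given $H_t(e)$, and with $e$ cut at time $t$, let $q_t(e)$ be
the probability that $e$ carries no pulse during $[t,t+n]$. Let $g_t(e)$ be
the probability that its only pulse during $[t,t+n]$ occurs at time $t+n$.
Clearly
\begin{equation}
\label{qg}
q_t(e)\geq(1-p_{\max})^{n+1},\qquad g_t(e)\leq\min\{p_e,\,1-q_t(e)\}.
\end{equation}

\begin{lemma}
\label{lem:cav}
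For $e=(u\to v)$, let $I$ be the indicator that $X_t(u)=1$ or
$a_t(\bar e)=1$, and put
\[
\Sigma_t(e)=\sum_{f\in\In(e)}g_t(f),\qquad
\Pi_t(e)=(1-\lambda)^{n+1}(1-p_{\max})^{2I\deg u}\prod_{f\in\In(e)}q_t(f).
\]
Then $g_{t+1}(e)\geq p_e\,\Ed[\,\Pi_t(e)(\lambda+\Sigma_t(e))\mid H_{t+1}(e)]$.
\end{lemma}

\begin{pf}
Cut $e$ at time $t+1$. Condition on $H_{t+1}(e)$, on $H_t(f)$ for
$f\in\In(e)$, and on the stimuli at $u$ before time $t$. This determines $I$
and leaves the branches of $\In(e)$ with the independent laws just
described. Consider three events:

(a) The stimuli at $u$ and the edges of $\In(e)$, each edge cut at time $t$,
together supply exactly one input during $[t,t+n]$, and it comes at time
$t+n$.

(b) If $I=1$, then $\xi_t(\bar f)=\xi_{t+1}(\bar f)=0$ for all $f\in\In(e)$.

(c) $\xi_{t+n+1}(e)=1$.

They are conditionally independent, and their intersection has probability
at least $p_e\Pi_t(e)(\lambda+\Sigma_t(e))$. On the intersection, induction
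on time shows that during $[t,t+n]$ the neuron $u$ can spike only at time
$t$ or $t+1$, and only if $I=1$. By (b) it sends no pulse into the branches,
which therefore behave as if cut. Thus $u$ is at rest at time $t+n$, when
the input arrives. By Eq.~(\ref{pulse}), the only pulse on $e$ during
$[t+1,t+n+1]$ occurs at time $t+n+1$.
\end{pf}

We shall average the logarithm of this inequality over edges. Let $W_k(e)$
be $\sigma^{-k}$ times the sum, over paths of $k$ edges in the branch of $e$
that end at the tail of $e$, of the product of their weights. For a
Galton-Watson branch this is a martingale of mean one. Expanding the $m$th
power of $\sigma W_{k+1}(e)=\sum_fp_fW_k(f)$ gives, by induction on
$m\geq2$,
\[
\E W_{k+1}^m\leq(p_{\max}/\sigma_0)^{m-1}\E W_k^m+C_m .
\]
So the limit $W$ has mean one, its moments are bounded by constants, and
$\sigma W(e)=\sum_{f\in\In(e)}p_fW(f)$. The last identity also defines $W$
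on edges that point away from the root.

In this section $\av{h}$ denotes the expected sum of $h(e)$ over the edges
leaving $o$. Put
\[
\pi(e)=\frac{p_eW(e)W(\bar e)}{\E D\,\E p},\qquad
Q(e,f)=\frac{p_fW(f)}{\sigma W(e)}\quad\text{for }f\in\In(e),\ W(e)>0 .
\]
Then $\av{\pi}=1$, the rows of $Q$ sum to one, and
$\sum_e\pi(e)Q(e,f)=\pi(f)$. By mass transport, $\av{\pi\,Qh}=\av{\pi h}$.
For $t\geq1$ define
\[
\Gamma_t=\Big\langle\pi\,\Ed\ln\frac{g_t}{pW}\Big\rangle .
\]
Lemma~\ref{lem:cav} and Eq.~(\ref{qg}) give
$\lambda c^{\deg u}\leq g_t(e)/p_e\leq1$ when $p_e>0$. So $\Gamma_t$ is
bounded in $t$.

Now take logarithms in Lemma~\ref{lem:cav}. Apply Jensen's inequality to the
conditional expectation, and again to the average in
\[
\frac{\Sigma_t(e)}{W(e)}\geq\sigma\sum_{f:\,Q(e,f)>0}Q(e,f)
\frac{g_t(f)}{p_fW(f)} .
\]
The result is
\begin{equation}
\label{lyap}
\Gamma_{t+1}-\Gamma_t\geq\ln\sigma+\av{\pi\,\Ed\ln(1+\lambda/\Sigma_t)}
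+\av{\pi\,\Ed\ln\Pi_t}.
\end{equation}

Both averages are controlled by the actual activity. Let $\alpha_t(u)$ be
the $\Ed$-expected number of spikes of $u$ and its neighbors during
$[t,t+n]$. Cutting $f$ changes nothing until a pulse occurs on $\bar f$.
Hence $\Ed[1-q_t(f)]\leq\alpha_t(u)$ for $f\in\In(e)$. Also
$\Ed I\leq\alpha_t(u)$, and $-\ln q_t\leq C(1-q_t)$ by Eq.~(\ref{qg}).
Therefore
\[
\Ed\,\Sigma_t(e)\leq\alpha_t(u)\deg u,\qquad
-\Ed\ln\Pi_t(e)\leq C\lambda+C\alpha_t(u)\deg u .
\]
Define
\[
\omega=1+\sum_{u:\,d(u,o)\leq1}\deg u\sum_{e\text{ leaving }u}\pi(e),\qquad
\Theta=\E[\omega\one\{X_0(o)=1\}]\geq\lambda/n .
\]
Mass transport and stationarity give
$\av{\pi\,\alpha_t\deg}\leq(n+1)\Theta$. The function
$y\mapsto\ln(1+\lambda/y)$ is convex and decreasing. Averaging
Eq.~(\ref{lyap}) over a long time interval, we thus obtain
\[
\sigma(1+\lambda/y)\leq e^{y}\qquad\text{with }y=C\Theta .
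\]
If $y\leq1$, then $e^y\leq1+2y$. Since $\sigma>1/2$, this gives
$(\sigma-1)2y+\lambda\leq(2y)^2$, that is, $2y\geq F_\sigma$. If $y>1$, we
use $F_\sigma\leq C$. In both cases $\Theta\geq cF_\sigma$.

It remains to remove the weight $\omega$. Its fourth moment is bounded,
because the degrees and $W$ have all moments. The Cauchy-Schwarz inequality
and the $L^2$ bound on Eq.~(\ref{quenched}) give
\[
\Theta^2\leq F\;\E[\omega^2\one\{X_0(o)=1\}]\leq CFF_\sigma .
\]
Hence $F\geq cF_\sigma$, which completes the proof of Theorem~\ref{th:gw}.

\section{\label{expanders}Expander networks: equation of state}

Bounds up to constants cannot locate the peak of the dynamic range, because
Eq.~(\ref{range}) involves the difference $F-F_0$. For that we need the
amplitudes. From now on $\av{h}=N^{-1}\sum h$, where the sum runs over
directed edges or over vertices as appropriate, and $\|h\|^2=\av{h^2}$. We
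assume that the following hold along the sequence, for fixed $z$ and
$c_0>0$.

(i) All degrees lie in $[3,z]$. For each $R$, the fraction of vertices whose
ball of radius $R$ contains a cycle tends to zero.

(ii) Apart from a simple eigenvalue $1$, the eigenvalues of the simple
random walk have modulus at most $1-c_0$.

(iii) The matrix $B$ has right and left eigenvectors $r$ and $l$, with
eigenvalue $\sigma$, whose entries lie in $[c_0,1/c_0]$. They are normalized
by $\av{lr}=1$.

Random regular graphs of degree at least three with uniform $p>0$ satisfy
these conditions~\cite{Friedman}. So do random lifts of any fixed connected,
nonbipartite network with positive weights and degrees at least three. There
(ii) follows from Ref.~\cite{BC}, and $r$ and $l$ are lifted from the base,
which allows heterogeneous degrees and couplings. The weights need not be
symmetric.

Put $\eps=\sigma-1$, $\beta=\av{lp}$ and $A=\av{lp\,\mathcal A}$, where
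\begin{equation}
\label{A}
\mathcal A(e)=\sum_{\{f,f'\}\subset\In(e)}r(f)r(f')
+\sum_{f\in\In(e)}\ \sum_{f'\in\In(\bar f)}
\big[2+(n-3)(1-p_{\bar f})\big]r(f)r(f').
\end{equation}
The first sum, over unordered pairs of distinct edges, counts pulses that
arrive together and merge. The second counts pulses on $f$ that find the
neuron not at rest, because of a pulse on $f'$ that came $j$ steps earlier,
$1\leq j\leq n-1$. For $j\geq3$ this requires a failed transmission along
$\bar f$, since otherwise the two waves would have met elsewhere.

\begin{theorem}
\label{th:eos}
Assume (i)--(iii). There are $\kappa_0,C>0$, depending only on $n$, $z$ and
$c_0$, with the following property. Fix $\lambda>0$, and suppose that
$\kappa=|\eps|+\sqrt\lambda\leq\kappa_0$ along the sequence. Let $\mu$ be
the positive root of
\begin{equation}
\label{eos}
A\mu^2=\eps\mu+\beta\lambda .
\end{equation}
Then, for all sufficiently large $N$,
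\begin{equation}
\left|\frac{F_G(\lambda)}{\av{r}\,\mu}-1\right|\leq C\kappa\ln\frac1\kappa .
\end{equation}
\end{theorem}

The proof is given in the Appendix. The error is relative, and it is uniform
in the ratio $\lambda/\eps^2$ on both sides of the transition. In particular
the theorem determines the spontaneous activity to leading order.

\subsection{Regular networks}

Let the graphs be $z$-regular and satisfy (i) and (ii). Take $p_e=p$ and put
$b=z-1$. Then $\sigma=bp$, $r=1$, $l=1/z$ and $\beta=p$. Replacing $p$ by
$p_c=1/b$ in $\beta$ and $A$ changes $\mu$ by a factor $1+O(\eps)$. Hence
$F=[1+O(\kappa\ln\kappa^{-1})]F_*$, where $F_*$ is the positive root of
\begin{equation}
\label{regular}
C_*F_*^2=\frac bz\,\eps F_*+\lambda,\qquad
C_*=\frac{b}{z^2}\Big[2b+\Big(n-\frac52\Big)(b-1)\Big].
\end{equation}
At the critical point, $F\simeq\sqrt{\lambda/C_*}$. The single-site
calculation~\cite{KC} has $n-1+(z-1)/(2z)$ in place of $C_*$. The two agree
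as $z\to\infty$, but for $z=n=3$ the single-site value is $7/3$ and the
exact value is $1$.

The pair approximation does better. Write $\nu=P(1,0)/P(0)$ in the notation
of Ref.~\cite{FC}, and $a=1-(1-\lambda)(1-p\nu)^b$. With $b$ outer neighbors
in place of one, the stationary pair equation near $p_c$ reads, to second
order in $\nu$,
\[
\nu=a\big\{\nu+(1-a)\big(1-[2+(n-3)(1-p)]\nu\big)\big\},\qquad F\simeq zp\nu .
\]
Its expansion is Eq.~(\ref{regular}). Theorem~\ref{th:eos} thus shows that
this closure is asymptotically exact at the transition. The chain itself
does not satisfy our hypotheses. Nevertheless, setting $z=2$ in
Eq.~(\ref{regular}) returns both laws of Ref.~\cite{FC}: $\sqrt{2\lambda}$
at $p=1$, and the linear response $2\lambda/(1-p)$ for $p$ close to $1$.

\subsection{Dynamic range}

\begin{corollary}
\label{cor}
For these regular networks, as $x\to0$ and uniformly for
$|\eps|\leq x^{2/3}$,
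\begin{equation}
\label{cusp}
\delta_x=10\log_{10}\frac{n^2}{C_*x^2}
-10\log_{10}\Big(1+\frac{nb\,|\eps|}{zC_*x}\Big)+o(1).
\end{equation}
\end{corollary}

\begin{pf}
For either sign of $\eps$, the increment $y=F_*(\lambda)-F_*(0^+)$ solves
$\lambda=y(C_*y+b|\eps|/z)$. Let $\lambda_*$ be the value of $\lambda$ for
$y=x/n$. For $\lambda\leq2\lambda_*$ we have $\kappa=O(x^{2/3})$, so
$F-F_*=O(\kappa^2\ln\kappa^{-1})=o(x)$. It follows that
$F_0=F_*(0^+)+o(x)$ and $\lambda_x=[1+o(1)]\lambda_*$.

A resting neuron stays at rest with probability at least
$(1-\lambda)(1-p)^z$. In the stationary state this gives
$P(0)\geq F_G+F_G(1-\lambda)(1-p)^z$, and so
$1/F\geq n+(1-\lambda)(1-p)^z$. Since $F(1)=1/n$, we get
$\lambda_{1-x}=1-O(x)$.
\end{pf}

As a function of $\eps/x$, the limiting profile in Eq.~(\ref{cusp}) has a
symmetric cusp at the critical point. Within the stated window, any
maximizer of $\delta_x$ is $p_c+o(x)$. Uncoupled neurons have
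$\delta_x=10\log_{10}(n/x)+o(1)$, so criticality doubles the dynamic range
to leading order.

\section{\label{deterministic}Regular networks: deterministic transmission}

In the chain, $p=1$ is both the critical and the deterministic point. For
$z\geq3$ the two separate. By Theorem~\ref{th:gw}, there is spontaneous
activity for every $p$ strictly between them. It disappears again at $p=1$.

\begin{theorem}
\label{th:det}
For $z$-regular networks satisfying (i), with $p=1$ and all neurons
initially at rest,
\begin{equation}
F(\lambda)=[1+o(1)]\,\frac{\ln(z-1)}{\ln(1/\lambda)}\qquad(\lambda\to0).
\end{equation}
Consequently $\delta_x=[1+o(1)](10n/x)\log_{10}(z-1)$ as $x\to0$.
\end{theorem}

\begin{pf}
Let $\tau_k(u)$ be the time of the $k$th spike of $u$, and let $h_t(u)$
count its spikes up to time $t$. We claim that
$|\tau_k(u)-\tau_k(v)|\leq1$ for neighbors $u,v$. Put $t=\tau_k(u)$. If
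$k>1$, induction gives $\tau_{k-1}(v)\leq\tau_{k-1}(u)+1\leq t-n+1$. So, for
any $k$, either $v$ has spiked $k$ times by time $t$, or it is at rest at
time $t$ and has its $k$th spike at $t+1$. This proves the claim, and shows
that $h_{t+d(u,v)}(u)\geq h_t(v)$ for all $u,v$.

\emph{Lower bound.} A neuron stimulated at time $t$ either spikes at $t+1$
or has spiked during $[t-n+2,t]$. Hence, for $d(u,v)\leq R$,
\[
h_{t+1+R}(u)\geq h_{t-n+1}(v)+S_t(v).
\]
Choose $u$ uniformly. If its ball of radius $R$ is a tree, choose $v$
uniformly among the vertices at distance $R$ with $S_t(v)=1$, or among all
vertices at distance $R$ if none is stimulated. Otherwise let $v$ be the
endpoint of an independent non-backtracking walk of length $R$. By symmetry,
$v$ has the law of such an endpoint in both cases. It is therefore uniform,
and it is independent of $h_{t-n+1}$. A tree sphere has at least $b^R$
vertices, so
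\[
F\geq\frac{1-e^{-\lambda b^R}}{R+n}.
\]
Take $R=\lceil\log_b(\lambda^{-1}\ln\lambda^{-1})\rceil$.

\emph{Upper bound.} If the $k$th spike of $u$ is not caused by a stimulus,
some neighbor spiked one step earlier. By the claim, and because the spikes
of $u$ are at least three steps apart, that was the neighbor's $k$th spike.
Tracing back, we reach a stimulus that caused the $k$th spike of some neuron
$v$. Repeat from the $(k-1)$th spike of $v$, and so on. Thus $h_T(u)\geq k$
requires $k$ stimuli at distinct times in $[0,T)$. Starting from $(u,T)$,
each lies at a distance from the previous one that is at most their time
difference. A ball of radius $j$ has at most $3b^j$ vertices, so
\[
\Prob(h_T(u)\geq k)\leq\binom Tk(3\lambda)^kb^T\leq(3e\lambda T/k)^kb^T .
\]
For $k=\lceil\alpha T\rceil$ this tends to zero if
$\alpha\ln[\alpha/(3e\lambda)]>\ln b$, and then $F_G\leq\alpha$. For each
$\eta>0$, the choice $\alpha=(1+\eta)\ln b/\ln(1/\lambda)$ works for small
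$\lambda$.

Finally, $F_0=0$, $\ln(1/\lambda_x)\sim(n/x)\ln b$, and $\lambda_{1-x}$
stays bounded away from zero. This gives the formula for $\delta_x$.
\end{pf}

The dynamic range at $p=1$ grows like $1/x$, against $\ln(1/x)$ at the
critical point. Large dynamic ranges from reliable transmission had been
observed numerically in dendritic trees~\cite{GKC}.

\section{\label{conclusion}Concluding remarks}

We have proved that the Kinouchi-Copelli model is critical at branching
ratio one and has Stevens exponent $1/2$ there. Under hypotheses (i)--(iii),
the critical point is set by the non-backtracking matrix, as proposed in
Ref.~\cite{ZP}, and Eqs.~(\ref{A}) and~(\ref{eos}) give the amplitudes. On a
random regular graph, the response to a weak stimulus passes through four
regimes as $p$ increases. It is linear below $p_c$, follows a square root at
$p_c$, has a positive baseline for $p_c<p<1$, and is inversely logarithmic
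at $p=1$. For small detection thresholds, the optimality of the critical
point is therefore correct locally and false globally. The deterministic
regime is fragile, however, since an arbitrarily small probability of
failure produces spontaneous activity.

Several questions remain open. For Erd\H{o}s-R\'enyi networks we have
obtained the exponents but neither the amplitudes nor the cusp, because
(i)--(iii) fail there. Corollary~\ref{cor} does not locate the maximum at
the conventional threshold $x=0.1$, which would require precise control of
the response far from the transition. The crossover in the chain for $p$
close to $1$ is also not covered. Finally, we have considered only long-time
firing rates, and a finite observation time can move the optimum~\cite{APZL}.

\appendix*

\section{Proof of the equation of state}

Constants depend only on $n$, $z$ and $c_0$, and $\kappa_0$ is taken as
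small as needed. Since $p_e=\sigma r(e)/\sum_{f\in\In(e)}r(f)$, we have
$p_e\geq c$ and $\beta\asymp A\asymp1$. Let $-\mu'$ be the negative root of
Eq.~(\ref{eos}). Then
\begin{equation}
\label{roots}
\mu+\mu'\asymp\kappa,\qquad\mu\mu'\asymp\lambda,\qquad
c\lambda/\kappa\leq\mu\leq C\kappa .
\end{equation}

We start from an arbitrary deterministic $X_0$ and estimate the density of
spikes at a time bounded in terms of $\lambda$. Averaging over the
stationary law of $X_0$ then proves the theorem. The symbol $o(1)$ denotes a
quantity that vanishes as $N\to\infty$, uniformly in $X_0$ and in such
times. By (i), all but a fraction $o(1)$ of the vertices have a tree as
their ball of any radius needed below. We call these vertices, and the edges
leaving them, \emph{good}.

\subsection{Free propagation}

\begin{lemma}
\label{lem:mix}
There is $\theta<1$ such that
$\|\sigma^{-k}B^ka-\av{la}r\|\leq C\theta^k\|a\|$ for all $a$ and $k$.
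\end{lemma}

\begin{pf}
The matrix $Q(e,f)=p_er(f)/[\sigma r(e)]$, $f\in\In(e)$, is stochastic. Its
nonzero entries are at least $c$, and its stationary density is
$\pi=lr\asymp1$. Since $\sigma^{-k}B^ka=r\,Q^k(a/r)$, it suffices to prove
$\|g\|^2\leq C\mathcal E$ whenever $\av{\pi g}=0$, where
$\mathcal E=\av{\pi g^2}-\av{\pi(Q^2g)^2}$.

For any $h$, the difference $\av{\pi h^2}-\av{\pi(Qh)^2}$ is the
$\pi$-average of the variance of $h$ under $Q(e,\cdot)$. Any two edges
entering a vertex lie in a common $\In(e)$, because degrees are at least
three. So for both $h=g$ and $h=Qg$,
\[
\frac1N\sum_u\ \sum_{f,f'\text{ entering }u}[h(f)-h(f')]^2\leq C\mathcal E .
\]
Let $\hat g(u)$ be the mean of $g$ over the edges entering $u$. By the case
$h=g$, the function $g$ is within squared norm $C\mathcal E$ of $\hat g$
evaluated at the head of the edge. Hence $Qg$ is equally close to $\hat g$
evaluated at the tail. The case $h=Qg$ now gives
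$N^{-1}\sum_u\sum_{w,w'\sim u}[\hat g(w)-\hat g(w')]^2\leq C\mathcal E$. Up
to constants this is the Dirichlet form of the two-step simple random walk,
whose gap is at least $c_0$ by (ii). Thus $\hat g$, and hence $g$, is within
squared norm $C\mathcal E$ of a constant. As $\av{\pi g}=0$, the claim
follows.
\end{pf}

\begin{lemma}
\label{lem:apriori}
For $t\geq T_0=\lceil1/(c_0\lambda)\rceil$ and good $e$, one has
$\E a_t(e)\leq C\mu$.
\end{lemma}

\begin{pf}
Start the free pulses from $\Psi_0=a_0$. Those in different branches are
independent. Suppose that $\E\Psi_t\leq\zeta r$ on $\In(e)$, with
$\zeta\leq1/c_0$. Apply Eq.~(\ref{bonf}) to the numbers
$\min\{1,\zeta r(f)\}\geq c_0\zeta$. It gives
$\E\Psi_{t+1}(e)\leq[\zeta+\Phi(\zeta)]r(e)$, where
$\Phi(\zeta)=C\lambda+\eps\zeta-c\zeta^2$. By Eq.~(\ref{eos}),
\[
\Phi(C'\mu)=(C-C'\beta)\lambda+C'(A-cC')\mu^2\leq-\lambda
\]
for a large constant $C'$. As $\Phi$ is concave and $\Phi(0)>0$, the same
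bound holds for all $\zeta\geq C'\mu$. Starting from $\zeta=1/c_0$, we can
therefore replace $\zeta$ by $\max\{\zeta-\lambda,C'\mu\}$ at every step.
\end{pf}

\subsection{Two-pulse probabilities}

For $e=(u\to v)$, define the number of lost inputs by
\[
L_t(e)=S_t(u)+\sum_{f\in\In(e)}a_t(f)
-\one\{X_t(u)=0\}\max\{S_t(u),\ a_t(f):f\in\In(e)\}\geq0 .
\]
Fix times $s$ and $t>s+2n$. Let $\E_s$ denote expectation given $(X_s,a_s)$,
and restart the free pulses from $\Psi_s=a_s$. All probabilities in this
subsection are conditional on $(X_s,a_s)$. Put $m_{t'}=\E_sa_{t'}$ and
$\phi_{t'}=\E_s\Psi_{t'}$. Eq.~(\ref{pulse}) gives the exact balance
\begin{equation}
\label{balance}
m_{t'+1}=\lambda p+Bm_{t'}-p\,\E_sL_{t'} .
\end{equation}
Write $\sum^*$ for a sum over $t-2n\leq t'\leq t$ and over the edges whose
head is within distance one of $u$. Set
\[
Y(u)=\lambda+{\sum}^*\phi,\qquad\Delta(u)={\sum}^*(\phi-m).
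\]
Then $\Delta\leq Y\leq C$. If $d(w,u)\leq1$ and $t-n\leq t'\leq t$, the
event $X_{t'}(w)\neq0$ has probability $O(Y)$.

\begin{lemma}
\label{lem:coll}
Let $c_j(f)=1$ for $j\leq2$ and $c_j(f)=1-p_{\bar f}$ for $j\geq3$. For good
$u$ and $e$ leaving $u$,
\[
\E_sL_t(e)=\mathcal Q_e[\phi]+O\big(Y(\lambda+\Delta+Y^2)\big),
\]
where
\[
\mathcal Q_e[\phi]=\sum_{\{f,f'\}\subset\In(e)}\phi_t(f)\phi_t(f')
+\sum_{f\in\In(e)}\ \sum_{f'\in\In(\bar f)}\ \sum_{j=1}^{n-1}
c_j(f)\phi_t(f)\phi_{t-j}(f').
\]
\end{lemma}

\begin{pf}
Locate each stimulus at its vertex and each $\xi$ at the head of its edge.
Let the cone $\mathcal C(u,t)$ consist of the variables whose time $t'$ and
location $v$ satisfy $t'+d(v,u)<t$. By induction, it determines the states
of $u$ up to time $t$, and the pulses and free pulses entering $u$ before
time $t$. A pulse or free pulse leaving $u$ at time $t$ is determined by
$\mathcal C(u,t)$ and its own $\xi$.

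For $f=(w\to u)$, the free pulse $\Psi_t(f)$ uses only variables of the
branch of $f$ with $t'+d(v,u)=t$. Two facts follow, which hold at earlier
times too.

(I1) The stimulus $S_t(u)$ and the free pulses entering $u$ at time $t$ are
independent of each other and of $\mathcal C(u,t)$.

(I2) For any other neighbor $w'$ of $u$, the free pulse $\Psi_t(f)$ is
independent of $\mathcal C(w',t+1)$ together with the variables
$\xi(w'\to u)$.

\emph{Reduction to two pulses.} We have
\[
L_t(e)=\sum_{\{f,f'\}\subset\In(e)}a_t(f)a_t(f')
+\sum_{f\in\In(e)}\sum_{j=1}^{n-1}a_t(f)\one\{X_t(u)=j\}
\]
except in three cases: a stimulus coincides with a pulse or with
$X_t(u)\neq0$; two pulses coincide with $X_t(u)\neq0$; or three pulses
coincide. By (I1) these cases have probability $O(\lambda Y+Y^3)$.

If $a_t(f)=1$ and $1\leq j<n$, then $a_{t-j}(f)=0$. In that case
$\one\{X_t(u)=j\}=\sum_{f'\in\In(\bar f)}a_{t-j}(f')$, unless at time $t-j$
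the neuron $u$ receives a stimulus, two pulses, or a pulse while not at
rest. This exception has probability $O(\lambda+Y^2)$. It is determined by
$\mathcal C(u,t)$, so it is independent of $\Psi_t(f)\geq a_t(f)$. It
remains to prove, for distinct $f=(w\to u)$ and $f'$ entering $u$ and for
$0\leq j<n$, that
\begin{equation}
\label{two}
\E_s[a_t(f)a_{t-j}(f')]=c_j(f)\phi_t(f)\phi_{t-j}(f')+O(Y\Delta+Y^3).
\end{equation}

\emph{Decoupling.} Let $\tilde a$ be the value taken by $a_t(f)$ when
$\xi_{t'}(\bar f)$ is set to zero for $t-j<t'\leq t-2$. Let $\chi=1$ for
$j\leq2$, and $\chi=1-\xi_{t-j+1}(\bar f)$ for $j\geq3$.

By Eq.~(\ref{pulse}), $a_t(f)$ depends on the outside of its branch only
through the pulses on $\bar f$ up to time $t-2$. So $\tilde a$ depends on
the outside only through those up to time $t-j$. These are determined by
$\mathcal C(u,t-j)$ and their own $\xi$'s. Hence $\tilde a$, $\chi$ and
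$\Psi_{t-j}(f')$ are independent.

Both $\tilde a$ and $a_t(f)$ are at most $\Psi_t(f)$, and they agree unless
$u$ spikes during $(t-j,t-2]$. By (I1), $\E_s\tilde a=m_t(f)+O(Y^2)$.
Therefore $\E_s[\chi\tilde a\Psi_{t-j}(f')]$ equals the right side of
Eq.~(\ref{two}). Replacing $\Psi_{t-j}(f')$ by $a_{t-j}(f')$ changes this
expectation by at most
\[
\E_s\big[\Psi_t(f)\,(\Psi_{t-j}(f')-a_{t-j}(f'))\big]\leq Y\Delta ,
\]
by (I2). For $j\leq2$ we have $\chi\tilde a=a_t(f)$, so Eq.~(\ref{two})
follows.

Now let $j\geq3$. Suppose that $a_{t-j}(f')=1$, $X_{t-j}(u)=0$ and
$X_{t-j+1}(w)=0$. Then $u$ spikes at time $t-j+1$, and not again up to time
$t-2$. If $\chi=1$, the modification has no effect and $\tilde a=a_t(f)$. If
$\chi=0$, then $w$ spikes at time $t-j+2$, so $X_{t-1}(w)=j-2\neq0$ and
$a_t(f)=0$. In both cases $a_t(f)=\chi\tilde a$.

The remaining event requires $\Psi_t(f)=\Psi_{t-j}(f')=1$, together with
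$X_{t-j}(u)\neq0$ or $X_{t-j+1}(w)\neq0$. The last condition has probability
$O(Y)$ and is determined by $\mathcal C(w,t-j+1)$. By (I2) it is independent
of $\Psi_{t-j}(f')$. By (I1), $\Psi_t(f)$ is independent of the two jointly.
The event thus has probability $O(Y^3)$, which proves Eq.~(\ref{two}).
\end{pf}

Note that $\mathcal Q_e[r]=\mathcal A(e)$. We shall also use the crude bound
$\E_sL_t(e)\leq CY^2$. It follows directly from (I1), because a loss
requires two inputs, or one input to a neuron that is not at rest. It
remains valid if $\In(e)$ is replaced by the set of all edges entering $u$.

\subsection{Dynamics}

Put $Z_t=\av{la_t}$, $\rho_t=\E Z_t$ and $\ell_t=\E\av{lpL_t}$. By
Eq.~(\ref{balance}),
\begin{equation}
\label{rho}
\rho_{t+1}=\sigma\rho_t+\beta\lambda-\ell_t .
\end{equation}
A pulse at a bounded time depends only on a bounded neighborhood, so $Z_t$
has variance $o(1)$. By Lemma~\ref{lem:apriori}, $\rho_t\leq C\mu$ for
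$t\geq T_0$ and large $N$.

Choose an integer $K>2n$ with $K\asymp\ln(1/\kappa)$ and
$\theta^{K-2n}\leq\kappa^2$. Then $K\kappa$ is small. Take $s=t-K$ and
consider the linear evolution
\[
y_{t'}=B^{t'-s}a_s+\lambda\sum_{0\leq k<t'-s}B^kp .
\]
The union bound gives $m\leq\phi\leq y$. For $s\leq t'\leq t$,
Eq.~(\ref{balance}) and $lB=\sigma l$ give
\begin{equation}
\label{deficit}
\av{y_{t'}-m_{t'}}\leq CJ,\qquad J=\sum_{k=s}^{t-1}\E_s\av{lpL_k}.
\end{equation}
Pulses take the values $0$ and $1$, so $\|a_s\|^2\leq CZ_s$. For
$t-2n\leq t'\leq t$, Lemma~\ref{lem:mix} therefore yields
\[
y_{t'}=Z_sr+O(K\kappa Z_s+K\lambda)+\eta_{t'},\qquad
\|\eta_{t'}\|^2\leq C\kappa^4Z_s ,
\]
where the $O$ term is uniform over edges.

Let $V=Z_s+K\lambda$, $H=\sum^*|\eta|$ and $\tilde\Delta=\sum^*(y-m)$. Then
\[
Y\leq C\min\{1,V+H\},\quad\Delta\leq\tilde\Delta\leq C(V+H),\quad
\av{H^2}\leq C\kappa^4V,\quad\av{\tilde\Delta}\leq CJ .
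\]
The crude bound gives $\E_s\av{lpL_t}\leq C(V^2+\kappa^4V)+o(1)$. By
Eq.~(\ref{roots}), $K\lambda\leq\lambda/\kappa\leq C\mu$. Using the
concentration of $Z_s$, we obtain
\begin{equation}
\label{crude}
\ell_t\leq C\kappa\mu\qquad\text{for }t\geq T_0+K\text{ and large }N .
\end{equation}

For the sharp estimate we use Lemma~\ref{lem:coll}. Replacing
$\mathcal Q_e[\phi]$ by $\mathcal Q_e[y]$ costs $O((V+H)\tilde\Delta)$.
Replacing $\mathcal Q_e[y]$ by $Z_s^2\mathcal A(e)$ costs
$O((V+H)(K\kappa Z_s+K\lambda+H))$. Moreover $Y^3\leq C(V^3+H^2)$ and
$K\kappa Z_s+K\lambda\leq V$. Hence, for good $e$,
\[
|\E_sL_t(e)-Z_s^2\mathcal A(e)|\leq
CV(K\kappa Z_s+K\lambda+V^2+H+\tilde\Delta)+CH^2 .
\]
Averaging over edges, and using $\lambda\leq\kappa^2$, we find
\[
|\E_s\av{lpL_t}-AZ_s^2|\leq CV(K\kappa Z_s+K\kappa^2+V^2+J)+o(1).
\]
Now take expectations. By concentration, $Z_s$ may be replaced by
$\rho_s\leq C\kappa$ at a cost $o(1)$. For $t\geq T_0+2K$,
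Eq.~(\ref{crude}) gives $\E J\leq CK\kappa^2$. Put
$\hat\rho_t=\rho_t+\lambda/\kappa$. For such $t$ and large $N$,
Eq.~(\ref{rho}) becomes
\begin{equation}
\label{delay}
\rho_{t+1}-\rho_t=\beta\lambda+\eps\rho_t-A\rho_{t-K}^2
+O(K\kappa^2\hat\rho_{t-K}).
\end{equation}
The $o(1)$ terms have been absorbed using $\hat\rho\geq\lambda/\kappa$.

\subsection{Stationary state}

We first remove the delay. Eq.~(\ref{delay}) implies
$|\hat\rho_{t+1}-\hat\rho_t|\leq C\kappa(\hat\rho_t+\hat\rho_{t-K})$. Call
$t$ \emph{regular} if $\hat\rho_{t-j}\leq2^{j/K}\hat\rho_t$ for
$0\leq j\leq K$. If $t$ is regular, then
\[
\hat\rho_{t+1}\geq(1-3C\kappa)\hat\rho_t\geq2^{-1/K}\hat\rho_t ,
\]
so $t+1$ is regular too. To find a regular time, maximize
$2^{t/K}\hat\rho_t$ over an interval starting at $T_0+2K$. Since
$\lambda/\kappa\leq\hat\rho\leq C$, the maximum lies at least $K$ steps from
the left end once the interval is long enough in terms of $\lambda$. That
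time is regular.

After $K$ further steps we have
$|\hat\rho_{t-K}-\hat\rho_t|\leq CK\kappa\hat\rho_t$ at all later times
under consideration. Therefore
\begin{equation}
\label{logistic}
\rho_{t+1}-\rho_t=-A(\rho_t-\mu)(\rho_t+\mu')+O(K\kappa^2\hat\rho_t).
\end{equation}

Let $\gamma=C_1K\kappa\leq1$, where $C_1$ is a large constant, and let
$M=\max\{\rho_t,\mu\}$. By Eq.~(\ref{roots}), each step has size at most
$C\kappa\hat\rho_t\leq\gamma M/2$, and
\[
M(\rho_t+\mu')\geq\max\{\rho_t(\mu+\mu'),\ \mu\mu'\}\geq c\kappa\hat\rho_t .
\]
Suppose that $|\rho_t-\mu|\geq\gamma\mu$. Then $|\rho_t-\mu|\geq\gamma M/2$,
so the first term in Eq.~(\ref{logistic}) has size at least
$c\gamma\kappa\hat\rho_t$. For large $C_1$ it dominates the error. Thus
$\rho_t$ moves toward $\mu$ by at least $c\gamma\lambda$, without
overshooting. If instead $|\rho_t-\mu|<\gamma\mu$, the step is at most
$\gamma\mu$. It follows that $|\rho_t-\mu|\leq2\gamma\mu$ from some time $T$
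on, where $T$ is bounded in terms of $\lambda$ and does not depend on $X_0$.

Finally, take $s=T$ and $t=T+K$. The expected density of spikes at time
$t+1$ is $\lambda+\av{\E a_t}$ minus the expected density of lost inputs.
The latter is $O(\kappa\mu)$, as in Eq.~(\ref{crude}), and
$\lambda=O(\kappa\mu)$ as well. Eqs.~(\ref{deficit}) and~(\ref{crude}) give
\[
\av{\E a_t}=\av{B^K\E a_s}+O(K\kappa\mu).
\]
By Lemma~\ref{lem:apriori}, $\|\E a_s\|\leq C\mu$ for large $N$. Hence
Lemma~\ref{lem:mix} gives
$\av{B^K\E a_s}=\sigma^K\rho_s\av{r}+O(\kappa^2\mu)$. The expected density
of spikes is therefore $\av{r}\mu\,[1+O(K\kappa)]$, for every initial
configuration. This proves Theorem~\ref{th:eos}.

\begin{thebibliography}{99}
\bibitem{Stevens} S. S. Stevens, \emph{Psychophysics} (Wiley, New York, 1975).
\bibitem{Deans} M. R. Deans, B. Volgyi, D. A. Goodenough, S. A. Bloomfield,
and D. L. Paul, Neuron \textbf{36}, 703 (2002).
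\bibitem{FC} L. S. Furtado and M. Copelli, Phys. Rev. E \textbf{73}, 011907
(2006).
\bibitem{GH} J. M. Greenberg and S. P. Hastings, SIAM J. Appl. Math.
\textbf{34}, 515 (1978).
\bibitem{KC} O. Kinouchi and M. Copelli, Nat. Phys. \textbf{2}, 348 (2006).
\bibitem{Shew} W. L. Shew, H. Yang, T. Petermann, R. Roy, and D. Plenz,
J. Neurosci. \textbf{29}, 15595 (2009).
\bibitem{LSR} D. B. Larremore, W. L. Shew, and J. G. Restrepo, Phys. Rev.
Lett. \textbf{106}, 058101 (2011).
\bibitem{LSOR} D. B. Larremore, W. L. Shew, E. Ott, and J. G. Restrepo,
Chaos \textbf{21}, 025117 (2011).
\bibitem{ZP} R. Zhang and S. Pei, Chaos \textbf{28}, 013103 (2018).
\bibitem{DN} R. Durrett and C. Neuhauser, Ann. Appl. Probab. \textbf{1}, 189
(1991).
\bibitem{FGKKP} T. Friedrich, A. G\"obel, N. Klodt, M. S. Krejca, and
M. Pappik, \emph{Analysis of the survival time of the SIRS process via
expansion}, Electron. J. Probab. \textbf{29} (2024).
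\bibitem{LN} P. Lam and O. Nguyen, arXiv:2604.28150 (2026).
\bibitem{SSM} M. Shrestha, S. V. Scarpino, and C. Moore, Phys. Rev. E
\textbf{92}, 022821 (2015).
\bibitem{NB} I. Neri and D. Boll\'e, J. Stat. Mech. P08009 (2009).
\bibitem{LPP} R. Lyons, R. Pemantle, and Y. Peres, Ann. Probab. \textbf{23},
1125 (1995).
\bibitem{PS} M. Pr\"ahofer and H. Spohn, Phys. Rev. Lett. \textbf{84}, 4882
(2000).
\bibitem{GLS} J. Gravner, H. Lyu, and D. Sivakoff, Ann. Appl. Probab.
\textbf{28}, 3324 (2018).
\bibitem{AL} D. Aldous and R. Lyons, Electron. J. Probab. \textbf{12}, 1454
(2007).
\bibitem{Friedman} J. Friedman, Mem. Amer. Math. Soc. \textbf{195}, no. 910
(2008).
\bibitem{BC} C. Bordenave and B. Collins, Ann. of Math. \textbf{190}, 811
(2019).
\bibitem{GKC} L. L. Gollo, O. Kinouchi, and M. Copelli, PLoS Comput. Biol.
\textbf{5}, e1000402 (2009).
\bibitem{APZL} S. Azizpour, V. Priesemann, J. Zierenberg, and A. Levina,
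arXiv:2602.09491 (2026).
\end{thebibliography}

\end{document}
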